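# On shrinkage in orthonormal bases: an uncertainty principle for efficiency and spatial adaptivity

Claude

*Autonomous unpublished manuscript*

Shrinkage of Fourier coefficients attains Pinsker's constant for smooth functions, and shrinkage of wavelet coefficients attains the optimal rate for spatially inhomogeneous ones. We show that no orthonormal basis does both, and we find the rate of exchange. The setting is Gaussian white noise on the $d$-dimensional torus, with integrated square error. The basis is fixed but arbitrary, and the shrinkage weights may be any functions of the absolute values of all the empirical coefficients. Suppose that the maximal risk over an $L^2$ Sobolev ball is asymptotically within a factor $1+\epsilon$ of Pinsker's bound, with $\epsilon$ small. Then over a ball of smoothness $s$ in $L^p$, where $1\le p<2$ and $s>d(1/p-1/2)$, the optimal rate is inflated by at least a constant multiple of $\epsilon^{-\gamma}$, with $\gamma=d(d+1)(1/p-1/2)/(2s+d)$. We construct bases that attain this bound, up to a constant when $d\le2$ and a power of $\log(1/\epsilon)$ when $d\ge3$. For curves of bounded variation the inflation is of exact order $\epsilon^{-1/3}$.

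*Keywords:* bounded variation; efficiency; kernel method; orthogonal series; Pinsker's constant; restriction theorem; thresholding; wavelet

## 1. Introduction

The theory of nonparametric curve estimation has two standards of optimality. For functions of homogeneous smoothness the minimax risk is known together with its constant (Pinsker 1980). It is attained by a kernel estimator, or equivalently by shrinking Fourier coefficients. For functions whose smoothness varies from place to place, such as those of bounded variation, linear methods do not attain even the optimal rate. Thresholding of wavelet coefficients does (Donoho and Johnstone 1998).

Hall and Patil (1995) asked how wavelet methods compare with kernel methods when the target is smooth and constants are taken seriously. They showed that the linear part of a wavelet estimator is a generalized kernel estimator whose bias and variance oscillate, but whose mean integrated square error has the classical form. They regarded the nonlinear part as an enhancement of it. Their comparison raises a general question. Is there a basis, of wavelets or of anything else, in which shrinkage is spatially adaptive and yet loses nothing to the best kernel estimator on smooth functions?

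We prove that there is none, and determine how nearly the two aims can be reconciled. The result covers every orthonormal basis, and every rule whose weights depend only on the sizes of the empirical coefficients. For curves it says that coming within a factor $1+\epsilon$ of Pinsker's bound multiplies the risk over bounded variation by a quantity of order $\epsilon^{-1/3}$, and that no more need be paid. In higher dimensions the exponent is dictated by the curvature of the sphere, through the Stein–Tomas restriction theorem.

Donoho (1993) compared all orthonormal bases at the level of rates, and found unconditional bases, such as wavelets, to be optimal. Donoho and Johnstone (1998) and Zhang (2005) obtained exact minimax constants for wavelet methods. Their classes are defined by norms on the wavelet coefficients, and so change with the basis, whereas Pinsker's class is defined by a derivative. Cai (2008) proved that term-by-term rules cannot adapt fully to unknown smoothness. That obstruction is removed by pooling coefficients. Ours survives pooling, and is present when the smoothness is known. In harmonic analysis, conflicts between localization and translation invariance are expressed by theorems of Balian–Low type (Aldroubi *et al.* 2011; Hardin *et al.* 2018), which concern systems of translates. We assume no such structure, and deduce the frequency localization of a basis from its statistical performance.

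Section 2 treats linear estimators, for which the source of the conflict is easily seen. Section 3 states the main theorem, and the Appendix proves it. We work in the white noise model throughout.

## 2. Generalized kernel estimators and Pinsker's bound

### 2.1. SUMMARY

Section 2.2 introduces the model and the benchmark for smooth functions. Section 2.3 shows that the oscillations of a generalized kernel add to its maximal risk, and explains informally why an efficient basis must be poorly localized.

### 2.2. DEFINITIONS AND BASIC PROPERTIES

We observe

$$dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad x\in\mathbb T^d=\mathbb R^d/\mathbb Z^d,$$

where $f$ is real, $W$ is standard white noise and $n$ is a positive real number. The risk of $\hat f$ is $\mathrm E\|\hat f-f\|^2$, where $\|\cdot\|$ is the $L^2$ norm. Write $c_\nu(f)$, $\nu\in\mathbb Z^d$, for the Fourier coefficients of $f$, and $|\nu|$ for Euclidean length. Fix $r>0$ and put

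$$\mathscr S=\Big\{f:\sum_\nu|\nu|^{2r}|c_\nu(f)|^2\le1\Big\},\qquad m_N(\nu)=(1-|\nu/N|^r)_+ .$$

The kernel estimator with transfer function $m_N$ has integrated variance $n^{-1}\sum m_N^2$, and integrated squared bias at most $N^{-2r}$ on $\mathscr S$. Our benchmark is

$$\rho_n=\inf_{N>0}\Big\{n^{-1}\sum_\nu m_N(\nu)^2+N^{-2r}\Big\}. \tag{2.1}$$

Pinsker (1980) showed that $\rho_n$ is the minimax risk over $\mathscr S$ among linear estimators, and is asymptotic to the minimax risk among all estimators. It is of size $n^{-2r/(2r+d)}$. The infimum is attained when

$$nN^{-2r}=\sum_\nu m_N(\nu)\{1-m_N(\nu)\}, \tag{2.2}$$

and we denote the corresponding kernel by $K_n$.

### 2.3. WHAT DO THE OSCILLATIONS COST?

Consider a generalized kernel estimator $\hat f(x)=\int K(x,y)\,dY(y)$, with $K$ square integrable. Averaging over translations gives a classical kernel, $\bar K(x-y)=\int K(x+t,y+t)\,dt$. The oscillations described by Hall and Patil (1995) come from $K-\bar K$. They are paid for in full:

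$$\sup_{f\in\mathscr S}\mathrm E\|\hat f-f\|^2\ \ge\ \rho_n+n^{-1}\iint(K-\bar K)^2+n^{-1}\int(\bar K-K_n)^2. \tag{2.3}$$

To see this, take $N$ from (2.2) and use Pinsker's Gaussian prior. It gives frequency $\nu\ne0$ the variance $n^{-1}m_N/(1-m_N)$, and we let the variance at $\nu=0$ tend to infinity. The prior mean of $\sum|\nu|^{2r}|c_\nu|^2$ is 1 and squared bias is a quadratic form, so the maximal risk is at least the average risk. The latter equals the Bayes risk, $n^{-1}\sum m_N=\rho_n$, plus the mean square distance from $\hat f$ to the Bayes estimator. That distance is at least $n^{-1}\iint(K-K_n)^2$, and (2.3) follows by orthogonality.

Now suppose that $K(x,y)=\sum w_je_j(x)e_j(y)$ for an orthonormal basis $\{e_j\}$. The last two terms in (2.3) then add up to $n^{-1}\sum\|K_n*e_j-w_je_j\|^2$. Thus efficiency forces the $e_j$ to be approximate eigenfunctions of $K_n$, with spectra close to spheres. Such functions extend over many wavelengths, so an isolated feature of $f$ is divided among many coefficients, each hidden by noise. The next section makes this precise, for nonlinear as well as linear estimators.

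## 3. Nonlinear shrinkage estimators

### 3.1. SUMMARY

Section 3.2 defines shrinkage estimators and the inefficiency of a basis. Section 3.3 describes the inhomogeneous classes, and Section 3.4 states and discusses the main theorem.

### 3.2. SHRINKAGE IN AN ORTHONORMAL BASIS

Let $\mathscr E=\{e_1,e_2,\dots\}$ be a real orthonormal basis of $L^2(\mathbb T^d)$, and put $Y_j=\int e_j\,dY$. A *shrinkage estimator* in $\mathscr E$ has the form

$$\hat f=\sum_j w_j(|Y_1|,|Y_2|,\dots)\,Y_j\,e_j, \tag{3.1}$$

where the $w_j$ are arbitrary real measurable functions, which may depend on $n$. Equivalently, changing the signs of some empirical coefficients changes the signs of the corresponding estimates and nothing else.

The class includes:

- linear projection and tapering estimators;
- hard and soft thresholding, with any thresholds and any primary resolution;
- SureShrink (Donoho and Johnstone 1995);
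- blockwise rules (Efromovich and Pinsker 1984; Hall *et al.* 1998);
- empirical Bayes rules with symmetric priors (Johnstone and Silverman 2005).

For a class $\mathscr F$ of functions, let $R_n(\mathscr E,\mathscr F)$ be the infimum, over estimators (3.1), of the maximal risk on $\mathscr F$. The *inefficiency* of $\mathscr E$ is

$$\delta(\mathscr E)=\limsup_{n\to\infty}R_n(\mathscr E,\mathscr S)/\rho_n-1 .$$

It vanishes for the trigonometric basis.

### 3.3. SPATIALLY INHOMOGENEOUS FUNCTIONS

Let $1\le p<2$ and $s>d(1/p-1/2)$. Write $\mathscr P_N$ for the real trigonometric polynomials with frequencies $|\nu|\le N$. We say that $\mathscr B\subset L^2$ is *of type* $(s,p)$ if there are $a_1,a_2>0$ such that, for all $N\ge1$,

$$\{g\in\mathscr P_N:\|g\|_p\le a_1N^{-s}\}\subset\mathscr B,\qquad \sup_{f\in\mathscr B}\,\inf_{g\in\mathscr P_N}\|f-g\|_p\le a_2N^{-s}. \tag{3.2}$$

By the inequalities of Bernstein and Jackson, balls in the Sobolev spaces $W^s_p$ and the Besov spaces $B^s_{p,q}$ are of this type. So are balls of functions of bounded variation on the circle, with $d=s=p=1$. The minimax rate for these balls is $n^{-2s/(2s+d)}$, and wavelet thresholding attains it (Delyon and Juditsky 1996; Donoho and Johnstone 1998).

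### 3.4. THE RATE OF EXCHANGE

Put

$$\gamma=\frac{d(d+1)}{2s+d}\Big(\frac1p-\frac12\Big).$$

**Theorem 3.1** *Let $d\ge1$, $r>0$, $1\le p<2$ and $s>d(1/p-1/2)$, and let $\mathscr B$ be of type $(s,p)$. There are positive constants $\epsilon_0,C_1,C_2$, depending only on $d,r,s,p,a_1,a_2$, such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) Every orthonormal basis $\mathscr E$ with $\delta(\mathscr E)\le\epsilon$ satisfies*

$$\liminf_{n\to\infty}n^{2s/(2s+d)}R_n(\mathscr E,\mathscr B)\ge C_1\epsilon^{-\gamma}. \tag{3.3}$$

*(b) There are an orthonormal basis, depending only on $d$ and $\epsilon$, and a shrinkage estimator $\hat f$ in it, depending only on $d$, $\epsilon$ and $n$, such that*

$$\limsup_{n\to\infty}\rho_n^{-1}\sup_{f\in\mathscr S}\mathrm E\|\hat f-f\|^2\le1+\epsilon, \tag{3.4}$$

$$\limsup_{n\to\infty}n^{2s/(2s+d)}\sup_{f\in\mathscr B}\mathrm E\|\hat f-f\|^2\le C_2\,\epsilon^{-\gamma}\{\log(1/\epsilon)\}^{2(d-2)_+}. \tag{3.5}$$

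The theorem is proved in the Appendix.

*Remark 3.1*
If $\delta(\mathscr E)=0$ for even one value of $r$, then $n^{2s/(2s+d)}R_n(\mathscr E,\mathscr B)\to\infty$ for every class in Section 3.3. Conversely, a basis in which shrinkage is rate-optimal for even one such class has $\delta(\mathscr E)>0$ for every $r$. In particular, no rule of the form (3.1) attains Pinsker's constant in any of the usual wavelet bases.

*Remark 3.2*
Part (a) allows different estimators for $\mathscr S$ and $\mathscr B$, each designed with knowledge of its class. Part (b) uses one estimator for all classes. For $d\le2$ the two bounds agree up to a constant, and for curves of bounded variation $\gamma=1/3$. We do not know whether a logarithmic factor is needed when $d\ge3$.

*Remark 3.3*
The lower bound is uniform over bases. For a suitable constant $c>0$, put $N=c\epsilon^{-\gamma/d}n^{1/(2s+d)}$. We prove that $R_n(\mathscr E,\mathscr B)\ge C_1\epsilon^{-\gamma}n^{-2s/(2s+d)}$, for all $n$ beyond a threshold not depending on $\mathscr E$, provided that

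$$R_{n'}(\mathscr E,\mathscr S)<(1+2\epsilon)\rho_{n'}\quad\text{whenever}\quad\epsilon\le n'N^{-(2r+d)}\le1/\epsilon . \tag{3.6}$$

Since $R_n(\mathscr E,a\mathscr S)=a^2R_{na^2}(\mathscr E,\mathscr S)$, condition (3.6) can be read as efficiency at the single sample size $n$, over a range of radii $a$. In this form the result applies to bases that vary with $n$. The ball of radius $\omega^r$ contains $g(\omega x)$ for $g\in\mathscr S$ and integer $\omega$, which is Hall and Patil's model of high-frequency oscillation.

*Remark 3.4*
The proof shows that, at frequency $N$, most of the energy of a basis with $\delta(\mathscr E)\le\epsilon$ lies in spherical shells of width $O(\epsilon N)$, one for each basis function. Pinsker's prior alone gives only $O(\epsilon^{1/2}N)$. The sharp width comes from priors with nearly the same absolute coefficients as Pinsker's but with correlated signs, which (3.1) cannot exploit. The bases in (b) cut each shell into caps of diameter about $\epsilon^{1/2}N$. This is the shape of Knapp's extremal example for the restriction theorem.

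*Remark 3.5*
Part (a) does not apply to cycle spinning (Coifman and Donoho 1995), or to data-driven choice of basis. Indeed, selecting between a kernel estimator and a wavelet estimator, as in Section A.8, attains both standards of optimality; compare Nemirovski (2000). In this sense wavelet shrinkage can enhance the kernel method, but shrinkage in a single basis cannot replace the combination.

## Appendix: Proof of Theorem 3.1

The letters $C$ and $c$ denote positive constants depending only on $d,r,s,p,a_1,a_2$. Sections A.1–A.4 prove (a), in the form given in Remark 3.3. There we assume (3.6), that $\epsilon$ is small, and that $N$ exceeds a threshold which depends on $\epsilon$ but not on $\mathscr E$. Sections A.5–A.8 prove (b).

### A.1. PRIORS WITH CORRELATED SIGNS

Identify $L^2$ with $\ell^2$ through $\mathscr E$, and rescale the data as $y=\theta+z$, where the $z_j$ are independent standard normal. A *rule* is an estimator $\hat\theta(y)$ of the form (3.1). Its risk is unchanged when signs of coordinates of $\theta$ are changed. For operators, $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ denote the operator, Hilbert–Schmidt and trace norms.

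Let $M$ be the Fourier multiplier with symbol $m=\min(m_N,1-\epsilon)$, and put

$$A=(1-M)^2,\qquad T=M^{1/2}(1-M)^{-1/2}.$$

Both $M$ and $T$ have rank at most $CN^d$. For random $\theta$ independent of $z$,

$$\mathrm E\|My-\theta\|^2=\operatorname{tr}M^2+\mathrm E\langle A\theta,\theta\rangle. \tag{A.1}$$

If $\theta$ is centred Gaussian with covariance $T^2$, its posterior is Gaussian with mean $My$ and covariance $M$.

Let $I$ be a set of at most $6\operatorname{tr}M$ indices. Let $\Xi$ be the random diagonal operator whose entries are independent uniform signs on $I$, and 1 elsewhere. For a bounded symmetric operator $X$ put $X'=X-\mathrm E(\Xi X\Xi)$. Thus $X'$ retains the off-diagonal entries of $X$ that have at least one index in $I$, and $X-X'$ commutes with $\Xi$. For any scalars $x_j$,

$$\|X'\|\le2\|X\|,\qquad\|X'\|_{\rm HS}^2\le2\sum_{j\in I}\|(X-x_j)e_j\|^2. \tag{A.2}$$

Call a symmetric operator $J$ *admissible* if $J=J'$ and $\|J\|\le1/10$.

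**Lemma A.1** *For each admissible $J$ there is a centred random sequence $\zeta$, independent of $\Xi$ and $z$, such that*

*(i) $\zeta$ has covariance $1+J$;*

*(ii) the coordinates of $\Xi\zeta$ are independent standard normal;*

*(iii) for $\theta=T\zeta$, some bounded rule satisfies $\mathrm E\|\hat\theta-\theta\|^2\le\mathrm E\|My-\theta\|^2+C\epsilon N^d$.*

*Proof.* We use the rounding device of Krivine (1979). Let $\Gamma_{jk}$ equal $\sin(\pi^2J_{jk}/4)$ if $j,k\in I$, and $\pi J_{jk}/2$ otherwise. The operator norm is submultiplicative for entrywise products, so $\|\Gamma\|\le\sinh(\pi^2/40)+\pi/20<1$.

Let $g$ be a centred Gaussian sequence with covariance $1+\Gamma$, and $g^*$ an independent standard one. Put $\zeta_j=\operatorname{sgn}(g_j)|g_j^*|$ for $j\in I$, and $\zeta_j=g_j$ otherwise. Property (i) follows from

$$\mathrm E\{\operatorname{sgn}(g_j)\operatorname{sgn}(g_k)\}=(2/\pi)\arcsin\Gamma_{jk},\qquad \mathrm E\{\operatorname{sgn}(g_j)g_k\}=(2/\pi)^{1/2}\Gamma_{jk}\qquad(j\ne k).$$

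The $g_j$ with $j\notin I$ are independent standard normal. Given $g$, so are the $(\Xi\zeta)_j$ with $j\in I$. This proves (ii).

For (iii), put $S=\langle A\theta,\theta\rangle^{1/2}=\|\{M(1-M)\}^{1/2}\zeta\|$. Then $\mathrm ES^2\le CN^d$ and $\|\theta\|\le S/\epsilon$. Given $\eta>0$, replace the function $\operatorname{sgn}(u)|u^*|$ in the definition of $\zeta$ by a Lipschitz function within $\eta$ of it in Gaussian $L^2$. This changes $S$ by at most $\eta|I|^{1/2}$ in root mean square. By the Gaussian Poincaré inequality, the variance of the new variable is bounded in terms of $\eta$ alone. Hence $\operatorname{var}S=o(N^d)$, uniformly in $\mathscr E$, $I$ and $J$.

Put $Q=\mathrm ES^2+\epsilon N^d$. Since $Q^{1/2}-\mathrm ES\ge c\epsilon N^{d/2}$, we have $P(S^2>Q)=o(1)$, and so

$$\mathrm E(S^2;S^2>Q)\le2(\mathrm ES)^2P(S^2>Q)+2\operatorname{var}S=o(N^d).$$

Take $n'=N^{2r}Q$, which lies in the range (3.6). If $S^2\le Q$ then $\theta/\sqrt{n'}\in\mathscr S$, because $\theta\in\mathscr P_N$ and $1-m\ge|\nu/N|^r$ for $|\nu|\le N$. By (3.6) and (2.1), some rule has, at every such $\theta$, risk at most

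$$(1+2\epsilon)\Big(\sum m_N^2+Q\Big)\le\operatorname{tr}M^2+\mathrm ES^2+C\epsilon N^d .$$

Project this rule on to the centred ball of radius $Q^{1/2}/\epsilon$. The result is again a rule. Its loss is no larger when $S^2\le Q$, and is at most $4S^2/\epsilon^2$ otherwise. With (A.1), this gives (iii). □

We also need an elementary inequality. If $X$ is normal with mean $\mu$ and variance $\sigma^2$, and $\psi$ is odd, then for every real $h$,

$$\mathrm E\{\psi(X)-h\}^2\ge2h^2\,\Phi(-|\mu|/\sigma), \tag{A.3}$$

where $\Phi$ is the standard normal distribution function. Indeed, $(\psi-h)^2+(\psi+h)^2\ge2h^2$, and the smaller of the densities of $X$ and $-X$ has integral $2\Phi(-|\mu|/\sigma)$.

### A.2. A HILBERT–SCHMIDT BOUND

Apply Lemma A.1 with $I$ empty and $J=0$. The prior is then Gaussian with posterior mean $My$, so

$$\mathrm E\|\hat\theta-My\|^2\le C\epsilon N^d. \tag{A.4}$$

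Write $\mu_j=M_{jj}$, $b_j=1-\mu_j$ and $(My)_j=\mu_jy_j+h_j$, where $h_j$ depends only on the other coordinates of $y$. Since $y$ has covariance $(1-M)^{-1}$, the variance of $h_j$ is

$$v_j=\|(1-M)^{-1/2}(M-\mu_j)e_j\|^2\le\epsilon^{-1}\|(1-M)e_j\|^2\le b_j/\epsilon .$$

The variable $b_jy_j-h_j=\{(1-M)y\}_j$ has variance $b_j$ and is uncorrelated with the other coordinates. Given these, $y_j$ is therefore normal with mean $h_j/b_j$ and variance $1/b_j$. Moreover, $\hat\theta_j-\mu_jy_j$ is odd in $y_j$. By (A.3),

$$\mathrm E\{\hat\theta_j-(My)_j\}^2\ge c\,\mathrm E(h_j^2;h_j^2\le b_j).$$

The right-hand side is at least $cv_j$ if $v_j\le b_j$. Otherwise it is at least $cb_j(b_j/v_j)^{1/2}\ge c\epsilon^{1/2}b_j$. Thus (A.4) gives

$$\sum_{v_j\le b_j}v_j\le C\epsilon N^d,\qquad\sum_{v_j>b_j}b_j\le C\epsilon^{1/2}N^d. \tag{A.5}$$

From now on let

$$I=\{j:v_j\le b_j,\ 1/6\le\mu_j\le5/6\},$$

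so that $|I|\le6\operatorname{tr}M$. Let $P$ be the projection on to frequencies in the annulus $\mathscr A=\{\nu:1/3\le|\nu/N|^r\le2/3\}$, where $1/3\le m\le2/3$. We always have $\|Pe_j\|^2\le3b_j$. If $\mu_j\notin[1/6,5/6]$, then also $\|Pe_j\|^2\le36v_j$. Hence

$$\sum_{j\notin I}\|Pe_j\|^2\le C\epsilon^{1/2}N^d. \tag{A.6}$$

For $j\in I$ put $t_j=(\mu_j/b_j)^{1/2}\in[5^{-1/2},5^{1/2}]$. Define $De_j=(T-t_j)e_j$ for $j\in I$, and $De_j=0$ otherwise. For $j\in I$ and $0\le m<1$,

$$\big|\{m/(1-m)\}^{1/2}-t_j\big|\le C(1-m)^{-1/2}|m-\mu_j|,\qquad|(1-m)^2-b_j^2|\le2|m-\mu_j| .$$

Therefore, by (A.2) and (A.5),

$$\|D\|_{\rm HS}^2+\|T'\|_{\rm HS}^2+\|A'\|_{\rm HS}^2\le C\epsilon N^d. \tag{A.7}$$

### A.3. A TRACE NORM BOUND, AND LOCALIZATION IN FREQUENCY

Let $J$ be admissible, and take $\theta=T\zeta$ and $\hat\theta$ from Lemma A.1. The vector $\vartheta=T\Xi\zeta$ is Gaussian with covariance $T^2$. It is close to $\Xi\theta$, since by (A.7)

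$$\Delta\equiv\Xi\theta-\vartheta=\Xi T'\zeta-T'\Xi\zeta\quad\text{satisfies}\quad\mathrm E\|\Delta\|^2\le5\|T'\|_{\rm HS}^2\le C\epsilon N^d .$$

Consider the data $y=\Xi\theta+z$, and put $h=\hat\theta(y)-My$. Then

$$\|\hat\theta-\Xi\theta\|^2-\|My-\Xi\theta\|^2=\|h\|^2-2\langle h,\vartheta-My\rangle-2\langle h,\Delta\rangle\ge-4F-2\|\Delta\|^2,$$

where $F=\tfrac12\langle h,\vartheta-My\rangle-\tfrac18\|h\|^2$.

Let $P_0$ be the joint law of $(\zeta,\Xi,y)$ when instead $y=\vartheta+z$. Under $P_0$, given $y$, the vector $\vartheta-My$ is centred Gaussian with covariance $M\le1$. Hence $\mathrm E_0e^F\le1$. The actual joint law has Kullback–Leibler divergence $\tfrac12\mathrm E\|\Delta\|^2$ from $P_0$, so the Donsker–Varadhan inequality gives $\mathrm EF\le\tfrac12\mathrm E\|\Delta\|^2$. Using (A.1), we obtain

$$\mathrm E\|\hat\theta-\Xi\theta\|^2\ge\operatorname{tr}M^2+\mathrm E\langle A\Xi\theta,\Xi\theta\rangle-C\epsilon N^d .$$

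A rule has the same risk at $\Xi\theta$ as at $\theta$. Comparing with Lemma A.1(iii), and writing $G=TA'T$, we find that

$$-C\epsilon N^d\le\mathrm E\langle A'\theta,\theta\rangle=\operatorname{tr}(A'T^2)+\operatorname{tr}(GJ). \tag{A.8}$$

The finite-rank operators $1-A$ and $T^2$ are non-negative increasing functions of $M$. By von Neumann's trace inequality, $\operatorname{tr}\{\Xi(1-A)\Xi T^2\}\le\operatorname{tr}\{(1-A)T^2\}$, and so $\operatorname{tr}(A'T^2)\le0$. Now choose $J=-U'/20$ with $U=\operatorname{sgn}(G')$, which is admissible by (A.2). Since $\operatorname{tr}(GU')=\operatorname{tr}(G'U)$, inequality (A.8) yields

$$\|G'\|_{\rm tr}\le C\epsilon N^d .$$

Let $\Pi$ be the projection on to the span of $\{e_j:j\in I\}$. For $j\in I$ we have $Ge_j=G'e_j+G_{jj}e_j$. Because $A'_{jj}=0$,

$$G_{jj}=2t_j\langle A'e_j,De_j\rangle+\langle A'De_j,De_j\rangle .$$

By (A.7), $\sum_{j\in I}|G_{jj}|\le C\epsilon N^d$, whence $\|G\Pi\|_{\rm tr}\le C\epsilon N^d$. Next, the multiplier $PT^{-1}$ has norm at most $2^{1/2}$, and

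$$t_jPA'e_j=PT^{-1}Ge_j-PA'De_j\qquad(j\in I).$$

Since $\|A'D\|_{\rm tr}\le\|A'\|_{\rm HS}\|D\|_{\rm HS}$, it follows that

$$\|PA'\Pi\|_{\rm tr}\le C\epsilon N^d. \tag{A.9}$$

Put $X=P\Pi$, and let $A_0$ be the diagonal operator with entries $A_{jj}$. Then $PA'\Pi=AX-XA_0$. For $t>0$ the operator $e^{itA}Xe^{-itA_0}-X$ has norm at most 2. By differentiation and (A.9), its trace norm is at most $Ct\epsilon N^d$. The product of these two norms bounds the squared Hilbert–Schmidt norm, so

$$\sum_{j\in I}\sum_{\nu\in\mathscr A}|c_\nu(e_j)|^2\big[2-2\cos\{t(|\nu/N|^{2r}-A_{jj})\}\big]\le Ct\epsilon N^d .$$

Let $L\ge1$, and average over $0<t<2/(L\epsilon)$. The average of the square bracket is at least 1 unless $\nu$ belongs to

$$\mathscr A_j=\{\nu\in\mathscr A:\big||\nu/N|^{2r}-A_{jj}\big|<L\epsilon\}.$$

Take $\mathscr A_j$ to be empty for $j\notin I$. Each $\mathscr A_j$ lies in a spherical shell of width $CL\epsilon N$, and, using (A.6),

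$$\sum_j\sum_{\nu\in\mathscr A\setminus\mathscr A_j}|c_\nu(e_j)|^2\le C(L^{-1}+\epsilon^{1/2})N^d. \tag{A.10}$$

### A.4. COMPLETION OF THE LOWER BOUND

Put $p_*=2(d+1)/(d-1)$, so that $1/2-1/p_*=1/(d+1)$. We use the following form of the Stein–Tomas theorem (Tomas 1975), due to Sogge (1988). If the frequencies of $g$ satisfy $\lambda\le|\nu|<\lambda+1$, then

$$\|g\|_{p_*}\le C(1+\lambda)^{1/p_*}\|g\|. \tag{A.11}$$

When $d=1$ we have $p_*=\infty$, and (A.11) is trivial.

Fix a smooth, real, non-zero function $\chi$ supported in $\{t>0:1/3\le t^r\le2/3\}$. Let $u$ have Fourier coefficients proportional to $\chi(|\nu|/N)$, with $\|u\|=1$. Then $|c_\nu(u)|^2\le CN^{-d}$. Poisson summation gives $\|u\|_1\le CN^{-d/2}$, and so $\|u\|_p^p\le CN^{-d(1-p/2)}$. The functions $U_j(x)=\langle u(\cdot-x),e_j\rangle$ satisfy

$$\sum_j\|U_j\|^2=1,\qquad\|U_j\|^2\le CN^{-d}.$$

Let $U_j^{(1)}$ be the part of $U_j$ with frequencies in $\mathscr A_j$. By (A.10) we may fix $L$ and $\epsilon_0$ so that $\sum\|U_j-U_j^{(1)}\|^2\le1/100$. Put $k=\lceil\epsilon^{(d+1)/2}N^d\rceil$. Cover $\mathscr A_j$ by $C\epsilon N$ shells of unit width, and apply (A.11) and the Cauchy–Schwarz inequality:

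$$\|U_j^{(1)}\|_{p_*}\le C(\epsilon N)^{1/2}N^{1/p_*}\|U_j\|\le Ck^{1/2-1/p_*}\|U_j\| .$$

Let $U_j^{(2)}$ equal $U_j^{(1)}$ where $|U_j^{(1)}|\le\lambda k^{1/2}\|U_j\|$, and zero elsewhere. For $d\ge2$ we have $\|U_j^{(1)}-U_j^{(2)}\|^2\le C\lambda^{2-p_*}\|U_j\|^2$. For $d=1$ the difference vanishes when $\lambda$ is large. We may therefore fix $\lambda$ so that $\sum\|U_j-U_j^{(2)}\|^2\le1/25$.

Take independent uniform signs $\xi_l$ and independent uniform points $x_l\in\mathbb T^d$, and define

$$\theta=(N^d/k)^{1/2}\sum_{l=1}^k\xi_l\,u(\cdot-x_l),\qquad\theta_j^\circ=(N^d/k)^{1/2}\sum_{l=1}^k\xi_lU_j^{(2)}(x_l).$$

Then $\mathrm E\|\theta\|^2=N^d$, $\mathrm E\|\theta\|^4\le3N^{2d}$ and $\mathrm E\sum(\theta_j-\theta_j^\circ)^2\le N^d/25$. Also

$$\mathrm E(\theta_j^\circ)^4\le(3+\lambda^2)N^{2d}\|U_j\|^4\le CN^d\|U_j\|^2 .$$

For any $H>0$,

$$\theta_j^2\,1(|\theta_j|>H)\le4(\theta_j-\theta_j^\circ)^2+16H^{-2}(\theta_j^\circ)^4 .$$

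Hence, for a large constant $H$, the variable $Z=\sum\theta_j^2\,1(|\theta_j|\le H)$ has mean at least $N^d/2$. Since $\mathrm EZ^2\le3N^{2d}$, the Cauchy–Schwarz inequality gives $P(Z\ge N^d/4)\ge1/48$. As $p\le2$, we also have $\mathrm E\|\theta\|_p^p\le(N^d/k)^{p/2}k\|u\|_p^p$. By Markov's inequality, some realization $\theta\in\mathscr P_N$ satisfies

$$Z\ge N^d/4,\qquad\|\theta\|_p^2\le CN^d\epsilon^{(d+1)(1/p-1/2)}.$$

Let $N=c\epsilon^{-\gamma/d}n^{1/(2s+d)}$ with $c$ small. Then $f=n^{-1/2}\theta$ belongs to $\mathscr B$, by (3.2). Apply (A.3) to each coordinate, conditionally on the others. Every shrinkage estimator has risk at $f$ at least

$$2\Phi(-H)Z/n\ge C_1\epsilon^{-\gamma}n^{-2s/(2s+d)}.$$

If $\delta(\mathscr E)\le\epsilon$ then (3.6) holds for all large $n$, and (3.3) follows.

### A.5. LOCALIZED BASES ON BOXES AND SLICES

For a finite subset $F$ of an integer lattice, let $\Lambda(F)$ be the least value, over orthonormal bases $\{v\}$ of $\mathbb R^F$, of

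$$\sup_x\sum_v\Big|\sum_{\nu\in F}v(\nu)e^{2\pi i\nu\cdot x}\Big| .$$

This quantity is subadditive for disjoint unions and submultiplicative for Cartesian products. It does not increase under an integer affine map that is injective on $F$.

**Lemma A.2** *If $F$ is a box, that is, a product of at most $d$ intervals of integers, then $\Lambda(F)\le C|F|^{1/2}$.*

*Proof.* It suffices to treat one interval. Cut it at half-integers $\alpha_j$ into pieces of lengths

$$1,2,\dots,2^{k-1},\ l^*,\ 2^{k-1},\dots,2,1,\qquad\text{where }k\ge0\text{ and }2^k\le l^*<2^{k+2}.$$

Continue with pieces of length 1 outside $F$. Put $l_j=\alpha_{j+1}-\alpha_j$ and $\eta_j=\tfrac12\min(l_{j-1},l_j)$. Let $\beta\ge0$ be smooth, with $\beta(t)=0$ for $t\le-1$ and $\beta(t)^2+\beta(-t)^2=1$. Set $g_j(t)=\beta\{(t-\alpha_j)/\eta_j\}\,\beta\{(\alpha_{j+1}-t)/\eta_{j+1}\}$. The local cosine vectors

$$\nu\mapsto(2/l_j)^{1/2}g_j(\nu)\cos\{\pi(a+\tfrac12)(\nu-\alpha_j)/l_j\},\qquad a=0,\dots,l_j-1,$$

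are orthonormal in $\ell^2(\mathbb Z)$; see Coifman and Meyer (1991), and Mallat (1999, Section 8.4) for this discrete form. The $|F|$ vectors attached to pieces of $F$ vanish outside $F$, and so form a basis of $\mathbb R^F$.

The window $g_j$ has support of length at most $2l_j$, and $|g_j''|\le Cl_j^{-2}$. Two summations by parts give

$$\Big|\sum_\nu g_j(\nu)e^{2\pi i\nu x}\Big|\le Cl_j\{1+l_j\operatorname{dist}(x,\mathbb Z)\}^{-2}.$$

Summing over the $2l_j$ equally spaced shifts $\pm(a+\tfrac12)/(2l_j)$, we see that the $j$th piece contributes at most $Cl_j^{1/2}$. Finally, $\sum l_j^{1/2}\le C|F|^{1/2}$. □

**Lemma A.3** *Let $q\ge2$ be a power of two, let $1\le n_1,\dots,n_d\le2q$ and $a$ be integers, and put $F=\{u\in\mathbb Z^d:0\le u_l<n_l,\ \sum u_l=a\}$. Then $\Lambda(F)\le Cq^{(d-1)/2}(\log q)^{(d-2)_+}$.*

*Proof.* The case $d=1$ is trivial. Otherwise use the coordinates $t_l=u_1+\dots+u_l$, $l<d$. Let $F^*$ be the set defined by $0\le t_1<2q$ and $0\le t_l-t_{l-1}<n_l$ for $2\le l<d$. We obtain $F$ from $F^*$ by restricting $t_1$ and $t_{d-1}$ to intervals. By Lemma A.2, it is enough to partition $F^*$ into boxes and bound the sum of the square roots of their cardinalities.

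For $2\le l<d$, partition the band $\{(t,t')\in\mathbb Z^2:0\le t'-t<n_l\}$ into maximal dyadic squares. On such a square of side $\ell$, the difference $t'-t$ is within $4\ell$ of an end of its range. So it takes at most $8\ell$ values on all such squares together.

Group the points of $F^*$ according to the squares containing the pairs $(t_{l-1},t_l)$. Let these squares have sides $\ell_2,\dots,\ell_{d-1}$, and put $\ell_1=\ell_d=2q$. Each group is a box with sides $\min(\ell_l,\ell_{l+1})\ge\ell_l\ell_{l+1}/(2q)$. Its cardinality is therefore at least $(2q)^{3-d}(\ell_2\cdots\ell_{d-1})^2$. The groups with given sides contain at most $Cq\,\ell_2\cdots\ell_{d-1}$ points in all, so the square roots of their cardinalities add up to at most $Cq^{(d-1)/2}$. There are at most $C(\log q)^{d-2}$ choices of sides. □

### A.6. CONSTRUCTION OF THE BASIS

Let $q\ge2$ be the least power of two for which $\kappa=1+3dq^{-2}$ satisfies $\kappa^d\le1+\epsilon$. Then $q\le C\epsilon^{-1/2}$. For $k\ge0$ put $B_k=2^k(2q)!$ and $N_k=qB_k$. *Level* $k$ consists of the integer points of $[-N_{k+1},N_{k+1})^d\setminus[-N_k,N_k)^d$. It is a union of blocks $B_kb+[0,B_k)^d$, with $b\in\mathbb Z^d$ and $|b_l|\le2q$.

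In block $b$ put $n_l=\max(|b_l|,1)$, which divides $B_k$, and write

$$\nu_l=B_kb_l+(B_k/n_l)u_l+u_l^*,\qquad0\le u_l<n_l,\quad0\le u_l^*<B_k/n_l .$$

Expanding the square gives

$$\Big|\,|\nu|^2/B_k^2-|b|^2-2\sum_l\operatorname{sgn}(b_l)u_l\Big|\le3d .$$

A *tile* is the set of points of a block having a given value of $\sum\operatorname{sgn}(b_l)u_l$. Each point of $[-N_0,N_0)^d$ is a tile by itself. Since $|\nu|\ge qB_k$ on level $k$, the values of $|\nu|$ on a tile differ by a factor of at most $\kappa$.

A block contains at most $2dq$ tiles. Each is an injective affine image of the product of a set as in Lemma A.3 and a box of cardinality $\prod(B_k/n_l)$. Also $\sum_b\prod_ln_l^{-1/2}\le Cq^{d/2}$. Hence the sum of $\Lambda$ over the tiles of level $k$ is at most $C(N_k^dV)^{1/2}$, where

$$V=q^{d+1}(\log q)^{2(d-2)_+}.$$

The functions $\phi_\nu(x)=\cos(2\pi\nu\cdot x)+\sin(2\pi\nu\cdot x)$, $\nu\in\mathbb Z^d$, form a real orthonormal basis. On each tile take a basis $\{v\}$ attaining $\Lambda$, and let $\mathscr E$ consist of all the functions $\sum_\nu v(\nu)\phi_\nu$. Then

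$$\sup_x\sum_{\text{level }k}|e_j(x)|\le C(N_k^dV)^{1/2}.$$

This bounds the map from a function to its coefficients at level $k$, as an operator from $L^1$ to $\ell^1$. From $L^2$ to $\ell^2$ the same map is a contraction, and it annihilates $\mathscr P_{N_k/2}$. By the Riesz–Thorin theorem and (3.2),

$$\sum_{\text{level }k}|\langle f,e_j\rangle|^p\le C(N_k^dV)^{1-p/2}N_k^{-sp},\qquad f\in\mathscr B. \tag{A.12}$$

### A.7. THE TWO RISK BOUNDS

For $\mathscr S$, take $N$ from (2.2), and give all basis functions of a tile the same weight, namely the maximum of $m_N$ on the tile. The resulting estimator is diagonal in $\{\phi_\nu\}$, with weights between $m_N(\nu)$ and $m_{\kappa N}(\nu)$. Its maximal risk is at most

$$N^{-2r}+n^{-1}\sum m_{\kappa N}^2\le\{\kappa^d+o(1)\}\rho_n .$$

This is the bound (3.4).

For $\mathscr B$, let $k_0$ be the least $k$ with $N_k^{2s+d}\ge nV^{2/p-1}$. Retain the empirical coefficients below level $k_0$. Following Delyon and Juditsky (1996), soft-threshold level $k\ge k_0$ at $\lambda_kn^{-1/2}$, where $\lambda_k^2=2(d+1)(k-k_0)\log2$.

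For a normal observation with mean $\mu$ and unit variance, soft thresholding at $\lambda$ has risk at most $e^{-\lambda^2/2}+\min(\mu^2,1+\lambda^2)$; see Donoho and Johnstone (1994). This does not exceed $e^{-\lambda^2/2}+(1+\lambda^2)|\mu|^p$. By (A.12), $n$ times the maximal risk is at most

$$CN_{k_0}^d+C\sum_{k\ge k_0}\Big\{N_k^d\,2^{-(d+1)(k-k_0)}+(1+\lambda_k^2)\,n^{p/2}V^{1-p/2}N_k^{d(1-p/2)-sp}\Big\}\le CN_{k_0}^d .$$

Here we used $sp>d(1-p/2)$ and $n^{p/2}V^{1-p/2}\le N_{k_0}^{sp+dp/2}$. For large $n$ we have $N_{k_0}\le2(nV^{2/p-1})^{1/(2s+d)}$. Since $(2/p-1)d/(2s+d)=2\gamma/(d+1)<1$, the bound (3.5) follows.

### A.8. A SINGLE ESTIMATOR

It remains to remove the dependence on the classes, which we do by the splitting device of Nemirovski (2000). Let $\tau=1/\log n$, and let the $Z_j$ be auxiliary independent standard normal variables. The sequences

$$Y_j^{(1)}=Y_j+(\tau/n)^{1/2}Z_j,\qquad Y_j^{(2)}=Y_j-(\tau n)^{-1/2}Z_j$$

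are independent, with noise variances $(1+\tau)/n$ and $\sigma^2=(1+\tau^{-1})/n$.

From $Y^{(1)}$ compute the linear estimators of Section A.7 for all integers $N\le n$ and all $r\in n^{-1}\mathbb Z\cap(0,n]$. Compute also the threshold estimators for all $k_0\le n$. Rounding $N$ and $r$ upwards increases $m_N$, so it preserves the bias bound, and it changes $\sum m_{\kappa N}^2$ by a factor $1+o(1)$. Hence these $O(n^3)$ candidates include one satisfying (3.4) and one satisfying (3.5).

Let $\tilde f$ be the first candidate $g$ that minimizes $\|g\|^2-2\sum_j\langle g,e_j\rangle Y_j^{(2)}$. For any fixed candidate $g$,

$$\|\tilde f-f\|^2-\|g-f\|^2\le2\sigma Z^*\|\tilde f-g\| ,$$

where, given $Y^{(1)}$, $Z^*$ is the largest absolute value of $O(n^3)$ standard normal variables. Therefore $\|\tilde f-f\|\le\|g-f\|+2\sigma Z^*$. Now $\sigma^2\mathrm E(Z^*)^2=O(n^{-1}\log^2n)$, which is negligible in both (3.4) and (3.5).

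Finally put $\hat f=\mathrm E(\tilde f\mid Y)$. By Jensen's inequality its risk does not exceed that of $\tilde f$. Changing the signs of any set of pairs $(Y_j,Z_j)$ leaves the selection unaltered, and changes the signs of the corresponding coefficients of $\tilde f$. Since the $Z_j$ are symmetric, $\hat f$ has the form (3.1). This completes the proof. □
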